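# Bandit Convex Optimization: Locally Tight Bounds for Strongly Convex and Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

For bounded, strongly convex and smooth losses, the worst-case regret of Bandit Convex Optimization (BCO) is $\tilde\Theta(\sqrt T)$. We determine the regret of individual instances, on every convex body. For i.i.d. losses we define a local complexity and give an algorithm that attains it, up to a factor polynomial in the dimension, the condition number $\kappa$ and $\log T$. If the mean loss satisfies the assumptions with some slack, this complexity also bounds from below the regret of a player who is told that the mean is one of two nearby functions. Every exponent of $T$ in $[0,1/2]$ occurs.

On a polytope whose optimum lies in a $k$-dimensional face with strict complementarity, the same algorithm has regret $O(k\sqrt{\kappa T})$ plus an instance-dependent polylogarithmic term. The order $k\sqrt T$ is locally unavoidable for large $T$. Against an oblivious adversary the algorithm keeps the guarantee of Hazan and Levy. It needs the horizon and the curvature bounds, and we do not claim that it is computationally efficient.

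## 1 Introduction

A bandit player sees one value of the loss per round, so it must move away from its best guess in order to learn a gradient. Constraints limit the room for such moves. Hazan and Levy [10] showed that for strongly convex and smooth losses this does no harm to the rate: exploring in a shrinking ellipsoid gives regret $\tilde O(\sqrt T)$ on any convex body. This matches Shamir's lower bound [21] in its dependence on $T$.

The hard instances behind that lower bound have their optimum in the interior. They say little about problems whose constraints bind, and binding constraints are the reason to study the constrained problem. An active constraint makes exploration more expensive, but it also holds the optimum in place, so that less has to be learned. We work out the balance between these two effects.

The answer is a quantity $\Gamma_T(f)$, the regret needed to detect every smooth perturbation of the mean loss $f$ that matters within $T$ rounds. One algorithm, which does not know $f$, attains it on every instance up to a factor polynomial in the dimension, $\kappa$ and $\log T$. On polytopes we also obtain the right dependence on dimension: the leading term involves only the dimension of the optimal face.

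| Losses | Regret of Algorithm 1 | Lower bound |
|---|---|---|
| Any oblivious sequence | $O(n\sqrt{(\nu+\kappa)T\log T})$, as in [10] | $\Omega(n\sqrt T)$ in the worst case [21] |
| i.i.d., any body | $\mathrm{poly}(n,\kappa,\nu,\log T)\,(1+\Gamma_T)$ | $\Omega(\Gamma_T)$ |
| i.i.d., $k$-face of a polytope, strict complementarity | $O(k\sqrt{\kappa T})+\mathrm{polylog}\,T$ | $\Omega(k\sqrt T)$ |
| i.i.d., pole of the $\ell_p$ ball, nonzero gradient, $1<p\le2$ | $\tilde O\big(T^{\frac{(4-p)(p-1)}{6p-p^2-4}}\big)$ | same exponent |

Table 1: Here $n$ is the dimension and $\nu$ the barrier parameter. The last three lower bounds are local minimax bounds, under the assumptions of Theorem 7. The polylogarithmic term and the last row hide instance-dependent constants.

We keep the full-information update of [10] and change the exploration. In each round the player searches for the cheapest gradient estimator, counting displacement, bias and variance. Near a corner, a cheap estimator takes long steps rarely, so that the frequency of exploration shrinks while its radius stays fixed. The main step of the analysis is a duality argument: either a cheap estimator exists, or some perturbation of $f$ defeats every player.

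Section 2 gives the setting and defines $\Gamma_T$. Section 3 introduces the estimators. Section 4 states and analyzes the main result, and Section 5 lists open questions.

### 1.1 Prior work

Single-point gradient estimates for BCO come from [8], their combination with barriers from [1, 20], and shrinking exploration from [10]. For strongly convex and smooth losses with bounded $\kappa$, regret $\tilde O(n\sqrt T)$ is known without constraints [2] and for an interior optimum [12]. For general convex losses the best upper bound is $\tilde O(n^{3/2}\sqrt T)$ [3, 11], and a lower bound $\Omega(n^{4/3}\sqrt T)$ holds already for a fixed noisy loss [19]. None of these upper bounds improves on $\sqrt T$ when constraints are active.

For linear losses on finite action sets or polytopes, logarithmic stochastic regret can be combined with $\tilde O(\sqrt T)$ adversarial regret [13, 16]. Our estimator near a face adapts the scaled-up sampling of Ito and Takemura [13] to nonlinear losses. Its analysis uses the self-bounding technique of [24].

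Measuring an instance by its hardest two-point subproblem follows Cai and Low [4] and Chatterjee et al. [5]. The latter treat gradient feedback, with a matching algorithm in one dimension. Duchi and Ruan [7] give an asymptotic theory with constraints, also for gradient feedback. Wagenmaker and Foster [22] study finite-time approximations to the asymptotic logarithmic regret in general decision problems.

We borrow three further ideas. The duality between linear estimators and two-point bounds goes back to Donoho and Liu [6]. Choosing the exploration to minimize a regret bound is due to Lattimore and Szepesvári [14]. Using a barrier to cancel errors measured in its local norm appears in [15, 23].

## 2 Setting and Background

**Notation:** $|\cdot|$ is the Euclidean norm and $\mathcal K\subset\mathbb R^n$ is a compact convex set with nonempty interior. We assume $T\ge3$ and write $L=\log T$. The letters $C,c$ denote absolute positive constants unless stated otherwise.

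### 2.1 Bandit Convex Optimization

A function, convex or not, is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. Let $\mathcal F$ be the set of $\sigma$-strongly convex, $\beta$-smooth functions on $\mathbb R^n$ with $|f|\le1$ on $\mathcal K$. Put $\kappa=\beta/\sigma$.

In round $t$ the environment chooses $f_t\in\mathcal F$ and the player chooses $y_t\in\mathcal K$, independently given the past. The player observes only $f_t(y_t)$, and knows $\mathcal K,\sigma,\beta,T$. Its regret is
$$\mathrm{Regret}_T=\max_{w\in\mathcal K}\mathbf E\sum_{t=1}^T\big(f_t(y_t)-f_t(w)\big).$$
For a sequence fixed in advance, this is the usual expected regret.

When the $f_t$ are i.i.d., we write $f$ for their mean, $x^*$ for its minimizer on $\mathcal K$, and
$$\Delta(x)=f(x)-f(x^*),\qquad \mathcal K_\varepsilon=\{x\in\mathcal K:\Delta(x)\le\varepsilon\}.$$
On $\mathcal K$ we have $\frac\sigma2|x-x^*|^2\le\Delta(x)\le2$.

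### 2.2 Local Complexity

**Definition 1.** A number $B\ge4$ is *hard* for $f$ if there are $\varepsilon\ge B/T$ and a $\sigma$-smooth $h:\mathbb R^n\to\mathbb R$ such that

1. $h(x)^2\le(\Delta(x)+\varepsilon)/B$ for all $x\in\mathcal K$;
2. $h(w)-h(w')\ge4\varepsilon$ for some $w,w'\in\mathcal K_\varepsilon$.

The *local complexity* $\Gamma_T(f)$ is the supremum of the hard numbers, or $0$ if there are none.

The first condition makes $h$ expensive to detect. The second makes $f+h$ and $f-h$ call for different actions. Together they give $4\varepsilon\le2\sqrt{2\varepsilon/B}$, so $\varepsilon\le1/(2B)$ and $\Gamma_T(f)\le\sqrt T$.

### 2.3 Self-Concordant Barriers

Let $\mathcal R$ be a $\nu$-self-concordant barrier for $\mathcal K$, with minimizer $x^\circ$ and $\mathcal R(x^\circ)=0$. One with $\nu=O(n)$ always exists, and necessarily $\nu\ge1$. Write $\|u\|_x^2=u^\top\nabla^2\mathcal R(x)u$ and $w^\circ=w+(x^\circ-w)/T$. We use the following standard facts [17, 18], for interior $x$ and $w\in\mathcal K$.

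- **(B1)** If $\|u\|_x\le1$, then $x+u\in\mathcal K$.
- **(B2)** $\|\nabla\mathcal R(x)\|_x^*\le\sqrt\nu$ and $\langle\nabla\mathcal R(x),w-x\rangle\le\nu$.
- **(B3)** $\mathcal R(w^\circ)\le\nu L$.
- **(B4)** Let $\Psi$ be $\mathcal R$ plus a convex quadratic, let $w$ be interior, and put $r^2=(w-x)^\top\nabla^2\Psi(x)(w-x)$. Then
$$\Psi(w)\ge \Psi(x)+\langle\nabla \Psi(x),w-x\rangle+r-\log(1+r),\qquad \langle\nabla \Psi(w)-\nabla \Psi(x),w-x\rangle\ge\frac{r^2}{1+r}.$$

**Lemma 2.** $\|w-x\|_x\le4\nu+\langle\nabla\mathcal R(x),x-w\rangle$.

*Proof.* Let $r=\|w-x\|_x$ and $x'=(x+w)/2$. By (B4), $\langle\nabla\mathcal R(x')-\nabla\mathcal R(x),w-x\rangle\ge r^2/(2+r)\ge r-2$. By (B2), $\langle\nabla\mathcal R(x'),w-x\rangle\le2\nu$. ∎

## 3 Single Point Gradient Estimation and Its Price

### 3.1 Probes

**Definition 3.** A *probe* at an interior point $x$ consists of a random pair $(y,v)\in\mathcal K\times\mathbb R^n$ with $\mathbf Ey=x$, a square-integrable random vector $z$ with $\mathbf Ez=0$, and numbers $a,b\ge0$. It must satisfy
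$$\big|\langle\mathbf E[h(y)v]-\mathbf E\nabla h(x+z),\,u\rangle\big|\le a|u|+b\|u\|_x\tag{1}$$
for every $\beta$-smooth $h$ and every $u\in\mathbb R^n$.

To use a probe on a loss $f$, the player plays $y$ and forms $g=f(y)v+b\nabla\mathcal R(x)$. The second term compensates for the bias $b$, even against distant comparators.

**Lemma 4.** For $f\in\mathcal F$ and $w\in\mathcal K$,
$$\mathbf Ef(y)-f(w)\le\langle\mathbf Eg,x-w\rangle-\frac\sigma4|x-w|^2+\beta\mathbf E|y-x|^2+\beta\mathbf E|z|^2+\frac{a^2}\sigma+4\nu b.$$

*Proof.* The function $\hat f=\mathbf Ef(\cdot+z)$ is $\sigma$-strongly convex, and $f\le\hat f\le f+\beta\mathbf E|z|^2$. Also $\mathbf Ef(y)\le f(x)+\beta\mathbf E|y-x|^2$. So it suffices to bound
$$\hat f(x)-\hat f(w)\le\langle\nabla\hat f(x),x-w\rangle-\tfrac\sigma2|x-w|^2.$$
By (1) and Lemma 2, the inner product is at most $\langle\mathbf Eg,x-w\rangle+a|x-w|+4\nu b$. Finally, $a|x-w|\le a^2/\sigma+\frac\sigma4|x-w|^2$. ∎

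### 3.2 The Price of a Probe

Let $D=n\kappa\nu L$ and $m=C_0D^2$, where $C_0$ is a large absolute constant. Let $\lambda_0=4n\sqrt\kappa\,m^2$. Given $x$, a time $t$ and a weight $\lambda\ge\lambda_0$, define
$$\|u\|_t^2=\|u\|_x^2+\frac{\sigma t}{2\lambda}|u|^2,\qquad G=\|v\|_t^*+b\sqrt\nu.$$
Then $\|g\|_t^*\le G$. A probe is *admissible* if $\operatorname{ess\,sup}G<\lambda/m$. Its *price* is
$$\psi=\beta\mathbf E|y-x|^2+\beta\mathbf E|z|^2+\frac{a^2}\sigma+4\nu b+\frac{\mathbf EG^2}\lambda.$$
Neither notion refers to the actual losses.

**Lemma 5.** There is always an admissible probe of price at most $4n\sqrt{\kappa/t}+n^2/\lambda$.

*Proof.* Put $\rho^2=n/\sqrt{\sigma\beta t}$ and $M=(\nabla^2\mathcal R(x)+\rho^{-2}I)^{-1/2}$. Let $u$ be uniform on the unit sphere and $\bar u$ uniform in the unit ball. The ellipsoidal identity of [8, 20] states that
$$\mathbf E[n\,h(x+Mu)M^{-1}u]=\mathbf E\nabla h(x+M\bar u).\tag{2}$$
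So $y=x+Mu$, $v=nM^{-1}u$, $z=M\bar u$ and $a=b=0$ form a probe, by (B1). We have $|y-x|,|z|\le\rho$ and $G^2\le\max\{n^2,2n\lambda\sqrt{\kappa/t}\}<\lambda^2/m^2$. ∎

## 4 Main Result

**Theorem 6.** For losses in $\mathcal F$, Algorithm 1 has all of the following guarantees.

**(a)** Against an oblivious adversary, $\mathrm{Regret}_T\le Cn\sqrt{(\nu+\kappa)T\log T}$.

**(b)** If the losses are i.i.d. with mean $f$, then
$$\mathrm{Regret}_T\le C(n\kappa\nu\log T)^C\,\big(1+\Gamma_T(f)\big).$$

**(c)** Let $\mathcal K$ be a polytope, and let $x^*$ lie in the relative interior of a face $F$ of dimension $k$. Suppose that for some $\gamma>0$ the conditional mean $\bar f_t$ of each loss given the past satisfies
$$\langle\nabla\bar f_t(x^*),x-x^*\rangle\ge\gamma\operatorname{dist}(x,\operatorname{aff}F)\qquad\text{for all }x\in\mathcal K.\tag{3}$$
Then $\mathrm{Regret}_T\le Ck\sqrt{\kappa T}+A\log^CT$, where $A$ depends only on $\mathcal K,x^*,\nu,\sigma,\beta,\gamma$.

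For i.i.d. losses, (3) is strict complementarity. The algorithm is given none of $f,F,k,\gamma$.

**Theorem 7.** Let $f$ be $2\sigma$-strongly convex and $(\beta-\sigma)$-smooth, with $|f|\le1/4$ on $\mathcal K$. There are i.i.d. centered scalars $\xi_t$ for which the following hold, with all the losses involved lying in $\mathcal F$.

**(a)** There is a function $h$ such that every player, even one who knows $f$ and $h$, has regret at least $c\,\Gamma_T(f)$ on one of the sequences $f+h+\xi_t$ and $f-h+\xi_t$.

**(b)** Suppose that $x^*$ lies in the relative interior of a $k$-dimensional face and that $f$ is $C^2$ near $x^*$. For all sufficiently large $T$, every player has regret at least $ck\sqrt T$ on $f+h+\xi_t$ for some $h$ of $C^2$ norm $O_{f,\mathcal K}(T^{-1/4})$.

These are local minimax statements. No lower bound can hold for $f$ alone, since a player might always play $x^*$.

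**Proposition 8.** Let $\mathcal K$ be the unit $\ell_p$ ball, with $n\ge2$ and $1<p\le2$. If $x^*=e_1$ and $\nabla f(x^*)\ne0$, then as $T\to\infty$,
$$\Gamma_T(f)=\Theta\big(T^{q/(1+q)}\big),\qquad q=(4-p)(p-1)/p,$$
with constants depending on the instance. The exponent takes every value in $(0,1/2]$.

Theorem 7 and Proposition 8 are proved in Appendices A.2 and A.3.

The algorithm runs in epochs. An epoch of weight $\lambda$ is *strict* if $\lambda\nu L<\sqrt T$, and *lenient* otherwise. Its budget $Q(\lambda)$ is $\lambda/m^2$ if it is strict and $\lambda\nu L$ if it is lenient.

> **Algorithm 1** (stops after $T$ plays)
>
> If $\lambda_0\nu L>\sqrt T$, run the algorithm of [10].
>
> Otherwise, for $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, start a fresh epoch and repeat for $t=1,2,\dots$:
>
> 1. Let $x_t$ minimize $\Phi_t=\lambda\mathcal R+\sum_{j<t}\tilde f_j$.
> 2. Choose an admissible probe at $x_t$ whose price $\psi_t$ is at most twice the infimum.
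> 3. If $\psi_1+\dots+\psi_t>Q(\lambda)$, end the epoch without playing.
> 4. Draw $(y_t,v_t)$, play $y_t$, and set $g_t=f_t(y_t)v_t+b_t\nabla\mathcal R(x_t)$.
> 5. Set $\tilde f_t(x)=\langle g_t,x-x_t\rangle+\frac\sigma4|x-x_t|^2$.

**Remark:** The infimum in step 2 is positive, because (1) applied to linear functions forces $\mathbf E[v(y-x)^\top]=I$. The choice can also be made measurably. For $\theta<1$ close to $1$, the map $(y,v,z)\mapsto(x'+\theta(y-x),v/\theta,\theta z)$ transports an admissible probe to all $x'$ near $x$ at nearly the same price. Countably many such families therefore suffice.

### 4.1 Analysis

Suppose first that $\lambda_0\nu L>\sqrt T$. Then (a) follows from [10, Theorem 10], which gives regret $O(n\sqrt{(\nu+\kappa)TL})$ for $T/L\ge2(\nu+2\kappa)$, and from the trivial bound $2T$ otherwise. Parts (b) and (c) are trivial because $T=O(D^{10})$. From now on assume $\lambda_0\nu L\le\sqrt T$.

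#### 4.1.1 The Worst Case

Let $\lambda_{\rm fin}$ be the weight of the last epoch.

**Lemma 9.** In each epoch, $\Phi_t(x_t)\ge-\sum_{j<t}G_j^2/\lambda$. Moreover,
$$\mathrm{Regret}_T\le U:=4\nu L\,\mathbf E\lambda_{\rm fin}+2.$$

*Proof.* Apply (B4) to $(\Phi_t+\frac\sigma4|\cdot-x_t|^2)/\lambda$, which is minimized at $x_t$. With $r=\|x-x_t\|_t$,
$$\Phi_{t+1}(x)\ge\Phi_t(x_t)+\lambda\big(r-\log(1+r)\big)-G_tr\ge\Phi_t(x_t)-G_t^2/\lambda,$$
since $G_t\le\lambda/2$. As $\Phi_1(x_1)=0$, the first claim follows.

By (B3), each epoch therefore satisfies $-\sum_t\tilde f_t(w^\circ)\le\lambda\nu L+\sum_tG_t^2/\lambda$. Sum Lemma 4 over all rounds. The regret against $w^\circ$ is at most the expected sum, over the epochs, of $\lambda\nu L+Q(\lambda)\le2\lambda\nu L$. The weights double, and convexity gives $f_t(w^\circ)\le f_t(w)+2/T$. ∎

By Lemma 5, the prices in an epoch sum to at most $16n\sqrt{\kappa T}+2n^2T/\lambda$. An epoch with $\lambda\nu L\ge32n\sqrt{\kappa T}+2n\sqrt{\nu LT}$ is lenient and never exceeds its budget. Hence, always,
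$$\lambda_{\rm fin}\nu L\le64n\sqrt{\kappa T}+4n\sqrt{\nu LT}.\tag{4}$$
This proves (a).

#### 4.1.2 Arbitrary Bodies

Let the losses be i.i.d., and write $\delta_t=\lambda/t$. The next lemma shows that in a strict epoch the player's local norm follows the level sets of $f$. It is proved in Appendix A.1.

**Lemma 10.** Condition on the history at the start of a strict epoch. There is $P=C\kappa\nu L$ such that, with probability at least $1-1/T$, every $x_t$ computed in the epoch satisfies
$$\Delta(x_t)\le P\delta_t,\qquad\|w-x_t\|_t\le P\big(1+\Delta(w)/\delta_t\big)\quad\text{for all }w\in\mathcal K.\tag{5}$$

Put $B=\Gamma_T(f)+4$, which is not hard. We turn this fact into an estimator.

**Lemma 11.** Let $\delta\ge B/T$, let $x,x+u\in\mathcal K_\delta$, and let $0<\theta\le1$. There is a signed measure $\mu$ on $\mathcal K$ such that, for all $\beta$-smooth $h$,
$$\Big|\int h\,d\mu-\langle\nabla h(x),u\rangle\Big|\le8\theta\kappa\delta,\qquad\int\sqrt{\Delta+\delta}\,d|\mu|\le\frac{12\delta\sqrt B}\theta.$$

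*Proof.* On the space $V$ of functions with Lipschitz gradient, consider the seminorms
$$S(h)=\frac{\mathrm{Lip}(\nabla h)}\sigma,\qquad N(h)=\max_{\mathcal K}|h|\sqrt{\frac B{\Delta+\delta}}.$$
Suppose both are at most $1$. Since $B$ is not hard, $|h(x+u)-h(x)|\le4\delta$. Strong convexity of $f$ gives $\frac\sigma2|u|^2\le4\delta$, so $|\langle\nabla h(x),u\rangle|\le8\delta$. By homogeneity,
$$|\langle\nabla h(x),u\rangle|\le8\delta\big(S(h)+N(h)\big)\qquad\text{for all }h\in V.$$

Embed $V$ in $V\times C(\mathcal K)$ by $h\mapsto(h,h|_{\mathcal K})$. By Hahn–Banach, the functional on the left extends to the product, dominated by $8\delta(S(h_1)+N(h_2))$. By the Riesz theorem, its second component is a signed measure $\mu_0$. Thus
$$\Big|\int h\,d\mu_0-\langle\nabla h(x),u\rangle\Big|\le8\delta S(h),\qquad\int\sqrt{\Delta+\delta}\,d|\mu_0|\le8\delta\sqrt B.$$

Let $\mu$ be $1/\theta$ times the image of $\mu_0$ under $y\mapsto x+\theta(y-x)$. The function $y\mapsto h(x+\theta(y-x))/\theta$ is $\theta\beta$-smooth and has gradient $\nabla h(x)$ at $x$. This gives the first bound. The second follows from $\Delta(x+\theta(y-x))+\delta\le2(\Delta(y)+\delta)$. ∎

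**Lemma 12.** There is $\lambda^*=CD^CB\ge\lambda_0$ with the following property. If $\lambda\ge\lambda^*$ and (5) holds, then $\psi_t\le\delta_t/(2Lm^2)$.

*Proof.* We construct a cheap probe. It depends on $f$, but only its existence matters, because step 2 competes with all probes.

Write $x=x_t$ and $\delta=4P\delta_t\ge B/T$. If $\|u\|_t\le1$, then $x\pm u\in\mathcal K$ and
$$\Delta(x+u)+\Delta(x-u)\le2\Delta(x)+\beta|u|^2\le2P\delta_t+2\kappa\delta_t\le\delta.$$
So Lemma 11 applies to each vector of a basis $u_1,\dots,u_n$ that is orthonormal for $\|\cdot\|_t$. Let $\mu_i$ be the resulting measures and $u^1,\dots,u^n$ the dual basis. For $\alpha\le1/(8P^2)$, define
$$\bar\mu=\sum_i|\mu_i|,\qquad W=\frac{12n\delta\sqrt B}\theta,\qquad d\pi=\frac{\alpha\delta}{W\sqrt{\Delta+\delta}}\,d\bar\mu.$$
Then $\int(\Delta+\delta)\,d\pi\le\alpha\delta$, so $\pi(\mathcal K)\le\alpha$.

Draw $y$ according to $\pi$ and set $v=\sum_i\frac{d\mu_i}{d\pi}(y)\,u^i$. With the remaining probability, set $v=0$ and play
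$$y_0=x-\frac1{1-\pi(\mathcal K)}\int(y-x)\,d\pi.$$
This makes $\mathbf Ey=x$. By (5), $\|y-x\|_t\le4P^2(\Delta(y)+\delta)/\delta$. Hence $\|y_0-x\|_t\le8P^2\alpha\le1$, and $y_0\in\mathcal K$.

We now bound the parts of the price.

- *Bias.* Condition (1) holds with $z=0$, $b=8\sqrt n\,\theta\kappa\delta$ and $a=b\sqrt{\sigma/(2\delta_t)}$.
- *Displacement.* We have $|y-x|^2\le4(\Delta(y)+\delta)/\sigma$. Using Cauchy–Schwarz for $y_0$, we get $\mathbf E|y-x|^2\le2\int|y-x|^2d\pi\le8\alpha\delta/\sigma$.
- *Variance.* We have $\|v\|_t^*\le d\bar\mu/d\pi$, $\Delta\le2$ and $\delta\le4P\lambda$. Therefore
$$\mathbf E(\|v\|_t^*)^2\le\frac{W^2}{\alpha\delta}=\frac{144n^2B\delta}{\alpha\theta^2},\qquad(\|v\|_t^*)^2\le\frac{144n^2B(2+4P\lambda)}{\alpha^2\theta^2}.$$

The price is thus at most
$$C\delta\Big(\kappa\alpha+\nu n\kappa^2P\theta+\frac{n^2B}{\alpha\theta^2\lambda}\Big).$$
Take $1/\alpha$ and $1/\theta$ to be large enough polynomials in $D$, and then take $\lambda^*/B$ to be a large enough polynomial in $D$. The price is then at most $\delta_t/(4Lm^2)$. Both $\|v\|_t^*$ and $b\sqrt\nu$ are at most $\lambda/(3m)$, so the probe is admissible. ∎

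Consider the epoch with $\lambda\in[\lambda^*,2\lambda^*)$. Suppose it is strict. Since $\sum_{t\le T}\delta_t\le2\lambda L$, Lemmas 10 and 12 show that it exceeds its budget with probability at most $1/T$. Together with (4), this gives $\mathbf E\lambda_{\rm fin}\le2\lambda^*+CD$. If instead it is lenient, then $\sqrt T\le2\lambda^*\nu L$, and (4) gives $\lambda_{\rm fin}\le CD\lambda^*$. In both cases Lemma 9 proves (b).

#### 4.1.3 Faces of Polytopes

Let $E$ be the linear space parallel to $F$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Put
$$\Delta_0(x)=\gamma|\Pi(x-x^*)|+\tfrac\sigma2|x-x^*|^2.$$
By Jensen's inequality, (3), strong convexity and Lemma 9,
$$\mathbf E\sum\Delta_0(x_t)\le\mathbf E\sum\Delta_0(y_t)\le U,\tag{6}$$
where the sums run over all $T$ plays.

The set $\Pi(\mathcal K-x^*)$ generates a pointed polyhedral cone $\mathcal C$. So there are $r_0>0$ and $\chi\ge1$ with two properties:

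- If $|x-x^*|\le r_0$ and $\Pi(x-x^*)\in\mathcal C$, then $x\in\mathcal K$.
- If $d\pm d'\in\mathcal C$, then $|d'|\le\chi|d|$.

**A probe near the face.** Fix $s\le\min\{r_0/2,\beta^{-1/2}\}$ and put $\rho^2=k/\sqrt{\sigma\beta t}$. Suppose that $|x-x^*|\le s/(2\chi)$ and $\rho\le s$. Define
$$d=\Pi(x-x^*),\qquad M=\big(\Pi\nabla^2\mathcal R(x)^{-1}\Pi\big)^{1/2}\text{ on }E^\perp,\qquad\Lambda=\frac s{2\chi|d|}\ge1.$$
Projecting (B1) shows that $d\pm Mu'\in\mathcal C$ for unit $u'\in E^\perp$. Hence $\|M\|\le\chi|d|$. With $u$ and $u'$ uniform on the unit spheres of $E$ and $E^\perp$, take
$$(y,v)=\begin{cases}(x+\rho u,\ 2ku/\rho)&\text{with probability }\tfrac12,\\ (x-d+\Lambda(d+Mu'),\ 2(n-k)M^{-1}u')&\text{with probability }\tfrac1{2\Lambda},\\ (x-d,\ 0)&\text{otherwise.}\end{cases}$$
If $k=0$, replace the first line by $(x,0)$. If $k=n$, replace the last two lines by $(x,0)$. In every case $|y-x|\le s$ and $\Pi(y-x^*)\in\mathcal C$, so $y\in\mathcal K$. Also $\mathbf Ey=x$.

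Let $z$ be uniform in the ball of radius $\rho$ in $E$. By (2) applied in $E$, the $E$-components of $\mathbf E[h(y)v]$ and $\mathbf E\nabla h(x+z)$ agree. By (2) applied in $E^\perp$, the other component of $\mathbf E[h(y)v]$ is an average of $\Pi\nabla h$ over points within distance $s$ of $x$. The bias is therefore a vector in $E^\perp$ of length at most $2\beta s$.

On $E^\perp$ we have $\|\cdot\|_x^*=|M\cdot|$. So (1) holds with $a=0$ and $b=2\beta s\chi|d|\le1$. In the first line $(\|v\|_t^*)^2\le8k\lambda\sqrt{\kappa/t}$, and in the second $\|v\|_t^*\le2n$. The probe is admissible for $\lambda\ge C\lambda_0$, and its price is at most
$$10k\sqrt{\kappa/t}+\chi|d|\Big(13\nu\beta s+\frac{8n^2}{s\lambda}\Big).\tag{7}$$

**Summing the prices.** Put $\tau=1/(16m^2\nu L)$, and take $s$ as large as possible subject also to $13\chi\nu\beta s\le\tau\gamma/4$. We claim that
$$\psi_t\le20k\sqrt{\kappa/t}+\tau\Delta_0(x_t)\qquad\text{whenever }t\ge t_0\text{ and }\lambda\ge\lambda_1,$$
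for some $t_0,\lambda_1\le AL^C$. If $|x_t-x^*|\le s/(2\chi)$, this follows from (7). Otherwise $\Delta_0(x_t)\ge\sigma s^2/(8\chi^2)$, and it follows from Lemma 5.

Take $\lambda_1\ge\lambda_0$, and suppose that $\lambda=\lambda_{\rm fin}/2$ is at least $\lambda_1$. That epoch exceeded its budget, so
$$Q(\lambda)\le40k\sqrt{\kappa T}+\tau\sum\Delta_0(x_t)+10n\sqrt\kappa\,(t_0+1).$$
The last term covers, by Lemma 5, the first $t_0$ rounds and the final unplayed probe. After enlarging $A$ and $C$, we obtain
$$\lambda\nu L\le40k\sqrt{\kappa T}+\tfrac1{16}\sum\Delta_0(x_t)+AL^C.$$
Indeed, $\lambda\nu L=Q(\lambda)$ in a lenient epoch. In a strict epoch, use $\lambda\nu L<\sqrt T$ if $k\ge1$, and $\lambda\nu L=m^2\nu L\,Q(\lambda)$ if $k=0$. The inequality is trivial when $\lambda<\lambda_1$.

Multiply by $8$, take expectations and use (6). This gives $U\le320k\sqrt{\kappa T}+U/2+8AL^C+2$, which proves (c) and completes the proof of Theorem 6. ∎

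## 5 Summary and open questions

For i.i.d. strongly convex and smooth losses, a two-point quantity determines the local minimax regret on every convex body, up to a factor polynomial in $n$, $\kappa$ and $\log T$. Attaining it is compatible with the adversarial guarantee of [10]. On polytopes with strict complementarity and bounded $\kappa$, the leading term has order $k\sqrt T$, where $k$ is the dimension of the optimal face.

Three questions remain.

1. Step 2 of Algorithm 1 is an infinite-dimensional optimization. The probes used for parts (a) and (c) are explicit, but we do not know how to obtain part (b) in polynomial time.
2. The sharp dependence on dimension for curved boundaries is open.
3. A factor $\sqrt\kappa$ separates our two bounds for faces.

## A Proofs

### A.1 Proof of Lemma 10

The constant in $P$ is fixed by the deterministic argument below, and $C_0$ is chosen afterwards. The rounds played in a strict epoch satisfy $\sum_j\psi_j\le\lambda/m^2$ and $G_j\le\lambda/m$. Let $\epsilon_j=g_j-\nabla f(x_j)$. All sums below run over played rounds that precede the first failure of (5). Write $\mathbf E_j$ for expectation given the history before round $j$.

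**Concentration.** Let $u_j$ be predictable vectors with $\|u_j\|_j\le3P$. By (1), (B2) and the definition of the price,
$$|\mathbf E_j\langle\epsilon_j,u_j\rangle|\le\big(a_j+\beta\sqrt{\mathbf E|z_j|^2}\big)|u_j|+b_j(1+\sqrt\nu)\|u_j\|_j\le3P\big(3\sqrt{\kappa\delta_j\psi_j}+\psi_j\big).$$
By Cauchy–Schwarz, these terms sum to at most $16P\sqrt{\kappa L}\,\lambda/m$.

The centered increments are bounded by $6P\lambda/m$, and their conditional variances sum to at most $9P^2\lambda^2/m^2$. We use Freedman's inequality [9] in the following form: a martingale with increments bounded by $H$ and total conditional variance at most $H^2$ stays within $CHL$ with probability at least $1-T^{-4}$. For large $C_0$, with that probability,
$$\Big|\sum_{j<t}\langle\epsilon_j,u_j\rangle\Big|\le\frac\lambda{10n}\qquad\text{for all }t.\tag{8}$$
The same inequality gives $\sum_jG_j^2/\lambda\le\lambda$ with probability at least $1-T^{-4}$.

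We apply (8) to two kinds of vectors, both of norm at most $3P$ by (5).

- First, $u_j=\bar x-x_j$, where $\bar x=(x^*)^\circ$. Note that $\Delta(\bar x)\le2/T\le\delta_j$.
- Second, for each $t\le T$, choose $w_1,\dots,w_n\in\mathcal K_{\delta_t}$ maximizing $|\det(w_i-x^*)_i|$. Take $u_j=w_i-x^*$ for $j<t$, and $u_j=0$ afterwards.

Since $n\le T$, all these events hold together with probability at least $1-1/T$. Assume that they do.

By Cramer's rule, each $w-x^*$ with $w\in\mathcal K_{\delta_t}$ is a combination of the $w_i-x^*$ with coefficients in $[-1,1]$. Any other $w\in\mathcal K$ enters $\mathcal K_{\delta_t}$ when contracted towards $x^*$ by the factor $\delta_t/\Delta(w)$. So $Y_t=\sum_{j<t}\epsilon_j$ satisfies
$$|\langle Y_t,w-x^*\rangle|\le\big(\lambda+t\Delta(w)\big)/10\qquad\text{for all }w\in\mathcal K.\tag{9}$$

Suppose that (5) holds before time $t$. We show that it holds at time $t$.

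**Euclidean distance.** Strong convexity gives $\tilde f_j(\bar x)\le\Delta(\bar x)+\langle\epsilon_j,\bar x-x_j\rangle$. By (B3) and (8), $\Phi_t(\bar x)\le\lambda\nu L+2\lambda$. By Lemma 9, $\Phi_t(x_t)\ge-\lambda$. Since $\Phi_t$ is $\sigma(t-1)/2$-strongly convex and $\frac\sigma2|\bar x-x^*|^2\le\delta_t$,
$$|x_t-x^*|^2\le C\nu L\delta_t/\sigma.\tag{10}$$
For $t=1$ this follows from $\Delta\le2\le\lambda$. The same bound holds at every earlier time.

**Local distance and gap.** The optimality condition for $x_t$ reads
$$-\lambda\nabla\mathcal R(x_t)=(t-1)\nabla f(x^*)+Z_t+Y_t,\qquad Z_t=\sum_{j<t}\Big(\nabla f(x_j)-\nabla f(x^*)+\frac\sigma2(x_t-x_j)\Big).$$
By (10), $|Z_t|\le C\beta\sqrt{\nu L\lambda t/\sigma}$. Hence $|Z_t|\,|w-x_t|\le C\kappa\nu L(\lambda+t\Delta(w))$. Convexity, smoothness and (10) give
$$\langle\nabla f(x^*),w-x_t\rangle\le\Delta(w)-\Delta(x_t)+C\kappa\nu L\delta_t.$$
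Insert these bounds into Lemma 2, together with (9) at $w$ and at $x_t$. Using $\Delta(x_t)\le\lambda$ to replace $t-1$ by $t$, we get
$$\lambda\|w-x_t\|_{x_t}+\tfrac9{10}\,t\Delta(x_t)\le C\kappa\nu L\big(\lambda+t\Delta(w)\big).$$
Taking $w=x^*$ gives the first part of (5). For the second, the Euclidean part of $\|w-x_t\|_t$ is at most $\sqrt{\Delta(w)/\delta_t}+C\sqrt{\nu L}$, by (10). None of the constants in these two steps depends on $P$, so the induction closes. ∎

### A.2 Proof of Theorem 7

Let $\xi_t$ have density $\varphi^2$, where $\varphi(x)=2\cos(2\pi x)$ on $[-1/4,1/4]$ and $\varphi=0$ elsewhere. Transcripts include the player's random seed.

**Lemma 13.** Run a player on the losses $f'+\xi_t$ or on the losses $f''+\xi_t$, where $f'$ and $f''$ are two fixed functions. Stop at the first $t$ with $\sum_{j\le t}(f'-f'')^2(y_j)>\omega$, after $y_t$ is chosen and before its loss is revealed. The two stopped transcripts are at total variation distance at most $2\pi\sqrt\omega$.

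*Proof.* We may assume $2\pi^2\omega\le1$. Since $\int(d\varphi/dx)^2=4\pi^2$, a shift by $d$ leaves the Hellinger affinity of one observation at least $1-2\pi^2d^2$. By backward induction, given a history with unspent budget $\omega'$, the rest of the stopped transcript has affinity at least $1-2\pi^2\omega'$. Finally, two laws with affinity $\mathcal A$ are at total variation distance at most $\sqrt{1-\mathcal A^2}$. ∎

**Part (a).** We may assume $\Gamma_T(f)>0$. Take a hard $B\ge\Gamma_T(f)/2$, with its $\varepsilon,h,w,w'$. Since $\Delta\le1/2$ and $\varepsilon\le1/8$, we have $|h|\le1/2$ on $\mathcal K$. So $f\pm h+\xi_t\in\mathcal F$.

Let $\Delta_\pm$ be the gap functions of $f\pm h$. Comparing $f+h$ with its value at $w'$, and $f-h$ with its value at $w$, gives
$$\Delta_+(x)+\Delta_-(x)\ge2\big(\Delta(x)+\varepsilon\big).$$

Apply Lemma 13 with $\omega=1/160$. If the game is stopped, the first condition of Definition 1 gives $\sum_t(\Delta(y_t)+\varepsilon)\ge\omega B/4$. Otherwise this sum is at least $\varepsilon T\ge B$. So on every stopped transcript the two cumulative gaps add up to at least $B/320$. Both are nonnegative, and the two laws are at total variation distance at most $1/2$. One of the regrets is therefore at least $B/1280$.

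**Part (b).** Assume $k\ge1$, and use the inner product defined by $\nabla^2f(x^*)$. Choose an orthonormal basis of the space parallel to the face. Let $e(x)\in\mathbb R^k$ list the inner products of $x-x^*$ with this basis.

By Taylor's theorem and the optimality of $x^*$, we have $\Delta(x)\ge|e(x)|^2/3$ for $x\in\mathcal K$ in some neighborhood of $x^*$. Let $\zeta$ be a smooth $[0,1]$-valued cutoff, supported in that neighborhood and equal to $1$ near $x^*$. Put $\phi=\zeta e$ and
$$f_\theta=f-\langle\theta,\phi\rangle,\qquad\theta\in\{\pm\eta\}^k,\qquad\eta^2=\frac1{384\sqrt T}.$$
For large $T$, the losses $f_\theta+\xi_t$ lie in $\mathcal F$. The gradient $\nabla f(x^*)$ vanishes along the face. So at the point of the face with $e(x)=\theta$, we have $f_\theta(x)\le f(x^*)-k\eta^2/3$ for large $T$. The gap of $f_\theta$ at any $y\in\mathcal K$ is therefore at least
$$|\phi(y)|^2/3-\langle\theta,\phi(y)\rangle+k\eta^2/3.$$

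Draw $\theta$ uniformly. Let $\bar\theta$ be its posterior mean given the transcript, and let $J=\mathbf E\sum_t|\phi(y_t)|^2$. Since $\langle\bar\theta,\phi\rangle\le|\phi|^2/6+\frac32|\bar\theta|^2$, the average regret is at least
$$J/6+Tk\eta^2/3-\tfrac32T\,\mathbf E|\bar\theta|^2.$$

By Lemma 13 and Markov's inequality, flipping $\theta_i$ changes the law of the full transcript by at most
$$2\pi\sqrt\omega+\frac{4\eta^2}\omega\,\mathbf E_\theta\sum_t\phi_i(y_t)^2$$
in total variation. Also, $\mathbf E\bar\theta_i^2\le\eta\,\mathbf E|\bar\theta_i|$ is at most $\eta^2$ times the average of this distance over $\theta$. Hence
$$\mathbf E|\bar\theta|^2\le\eta^2\big(2\pi k\sqrt\omega+4\eta^2J/\omega\big).$$
With $\omega=1/4096$ the terms in $J$ cancel. The average regret is then at least $Tk\eta^2/6=k\sqrt T/2304$. ∎

### A.3 Proof of Proposition 8

Constants in this proof may depend on the instance. Write $x=(1-r,u)$ with $u\in\mathbb R^{n-1}$. Every point of $\mathcal K$ has $\|u\|_p^p\le pr$, and every point with $\|u\|_p^p\le r\le1$ lies in $\mathcal K$. The gradient $\nabla f(x^*)$ is a negative multiple of $e_1$, and $|x-x^*|^2\le Cr$ on $\mathcal K$. So $\Delta(x)=\Theta(r)$ on $\mathcal K$.

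**Lower bound.** Let $\zeta$ be a smooth cutoff, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. For small $s$, put $h(x)=c\,s\,u_1\,\zeta((x-x^*)/s)$. This function is $\sigma$-smooth when $c$ is small.

On its support, within $\mathcal K$, we have $h^2\le Cs^{4-p}|u|^p\le Cs^{4-p}\Delta$. So the first condition of Definition 1 holds with $B=\Theta(s^{p-4})$.

The set $\mathcal K_\varepsilon$ contains two points with $r=\Theta(\varepsilon)$ and $u_1=\pm r^{1/p}$. For $\varepsilon=c's^{p/(p-1)}$ with $c'$ small, they lie where the cutoff equals $1$, and their values of $h$ differ by $\Theta(s\varepsilon^{1/p})\ge4\varepsilon$. Choosing $s$ so that $B/\varepsilon=T$ gives $B=\Theta(T^{q/(1+q)})$.

**Upper bound.** Let $B$ be hard and larger than a suitable constant, with witnesses $\varepsilon$ and $h$. Taylor's theorem at $x^*$ gives $\langle\nabla h(x^*),w-w'\rangle\ge2\varepsilon$. Hence
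$$2\varepsilon\le C\varepsilon|\partial_1h(x^*)|+C\varepsilon^{1/p}\max_{i>1}|\partial_ih(x^*)|.$$

Comparing $h$ at $x^*$ and at $x^*-re_1$ gives $|\partial_1h(x^*)|\le Cr+Cr^{-1}\sqrt{(r+\varepsilon)/B}$. For a small constant $r$ and large $B$, the first term in the display is thus at most $\varepsilon$. So $|\partial_ih(x^*)|\ge c\varepsilon^{1-1/p}$ for some $i>1$.

Now compare $h$ at the two points $x^*-s^pe_1\pm se_i$ of $\mathcal K$:
$$2s|\partial_ih(x^*)|\le Cs^2+C\sqrt{(s^p+\varepsilon)/B}.$$
Take $s=c'\varepsilon^{1-1/p}$ with $c'$ small. Since $p\le2$, we have $\varepsilon\le Cs^p$. Therefore $B\le Cs^{p-4}\le C\varepsilon^{-q}\le C(T/B)^q$, which gives $B\le CT^{q/(1+q)}$. ∎
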